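# Speed Limits for Honey-Bees Policy Iteration and Its Variants in Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast any algorithm assembled from mutation, crossover and policy switching can solve a discounted stochastic dynamic programming problem, uniformly in the number of states. Let there be $k\ge2$ actions, let the discount factor be $\gamma\ge1/2$, put $H=1/(1-\gamma)$, and scale values to $[0,1]$. We first show that expected error $\epsilon\le10^{-4}$ at every state requires $\Omega(kH^2/\epsilon)$ operations in the worst case, even if the operations are chosen with full knowledge of the model. We then show that Honey-Bees Policy Iteration (HBPI), with uniform action selection and a suitably decreasing mutation probability, needs $O(kH^3/\epsilon)$ operations. It is therefore of optimal order for each fixed $\gamma$. A variant that keeps its drones needs $O(kH^2\epsilon^{-1}\ln(H\ln k)+H^8\ln^3k)$ operations, so the optimal exponent of $H$ is two as $\epsilon\to0$.

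**Key words:** Convergence rate, Honey-bees optimization, Lower bound, Markov decision process, Policy switching

## 1. Introduction

Marriage in Honey-Bees Optimization (MBO) [1] improves a queen by crossing her with drones and mutating the broods. Chang [2] adapted it to Markov decision processes (MDPs) as Honey-Bees Policy Iteration (HBPI). Like Evolutionary Policy Iteration (EPI) [5], HBPI combines policies by *policy switching* [4], which copies at each state the action of the policy that is best there. Both algorithms converge with probability one. The probability bounds behind this are exponentially small in the number of states, and the speed of convergence was left open in [2].

Much has since been learned about exact policy iteration (PI) [16, 18], whose error contracts geometrically whatever the number of states. Policy switching has been used inside PI [3] and, under the name "max-following", to improve a given collection of policies [6, 12]. Hu et al. [11] proposed an evolutionary method that uses one-step lookahead instead of switching. To our knowledge, none of this work determines what can be achieved by iterating random variation and switching.

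A colony can be organized in many ways. It may have several queens, a large spermatheca, adaptive mutation probabilities, or an elaborate mating schedule. We therefore ask about all of these at once: *how many mutations, crossovers and switchings does the best possible colony need to produce a good policy?*

Let $N(k,\gamma,\epsilon)$ be that number, for expected error $\epsilon$ at each state, in the worst case over all finite state spaces (Section 2.2). For $k\ge2$, $\gamma\ge1/2$, $\epsilon\le10^{-4}$ and values in $[0,1]$, we prove

$$
c_1\frac{kH^2}{\epsilon}\le N(k,\gamma,\epsilon)\le c_2\min\left\{\frac{kH^3}{\epsilon},\ \frac{kH^2\ln(H\ln k)}{\epsilon}+H^8\ln^3k\right\} \tag{1}
$$

with absolute constants $c_1,c_2>0$. Thus $N=\Theta(k/\epsilon)$ when $\gamma$ is fixed, which is the setting of [2]. The bounds agree in all three parameters, up to the logarithmic factor, whenever $\epsilon\le k/(H^6\ln^3k)$. In particular, no colony shares the uniform geometric convergence of PI.

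The obstacle is that a mutant carrying a useful action also carries harmful ones elsewhere. If the useful action leads toward the damage, switching rejects it in favor of an action that is worse but insensitive to mutation. Biologists call a similar effect "survival of the flattest" [17]. Proving lower bounds for all algorithms that use given variation operators follows the approach of Lehre and Witt [14].

Section 2 proves the lower bound. It also shows that the order $1/\epsilon$ persists for algorithms that may try arbitrary policies but see only statewise comparisons and average values. Section 3 proves the two upper bounds, and Section 4 lists the remaining gaps.

## 2. Limits of Breeding

### 2.1. PRELIMINARIES

Let $(X,A,P,C)$ be an MDP with a finite ordered state set $X$, actions $A=\{0,\dots,k-1\}$, and costs $C(x,a)\in[0,1]$. Throughout, $k\ge2$, $1/2\le\gamma<1$ and $H=1/(1-\gamma)$. A policy is a map $\pi:X\to A$, with transition matrix $P_\pi$. We use the normalized values

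$$
V^\pi(x)=(1-\gamma)E\Big[\sum_{t\ge0}\gamma^tC(x_t,\pi(x_t))\,\Big|\,x_0=x\Big]\in[0,1],
$$

$$
Q^\pi(x,a)=(1-\gamma)C(x,a)+\gamma\sum_yP(x,a)(y)V^\pi(y).
$$

Fix a policy $\pi^*$ that minimizes the value at every state [15], and write $V^*=V^{\pi^*}$. The *error* of $\pi$ is $R^\pi=V^\pi-V^*$. It satisfies

$$
Q^\pi(x,\pi^*(x))-V^*(x)=\gamma(P_{\pi^*}R^\pi)(x). \tag{2}
$$

For a distribution $\delta$ on $X$, put $J^\pi_\delta=\sum_x\delta(x)V^\pi(x)$ and $J_\delta^*=J_\delta^{\pi^*}$.

For a nonempty set $\Delta$ of policies, $\mathrm{sw}(\Delta)$ takes at each $x$ the action of a member of $\Delta$ with the least value at $x$. However ties are broken, we have ([4]; [2, Theorem 3.1])

$$
V^{\mathrm{sw}(\Delta)}(x)\le\min_{\pi\in\Delta}V^\pi(x),\qquad x\in X. \tag{3}
$$

### 2.2. BREEDING ALGORITHMS

A *breeding algorithm* starts from $\phi_0\equiv0$. At step $t$ it creates $\phi_t$ from earlier policies by one of the following operations.

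- **Mutation** of $\pi$ with rate $p$ and action distribution $\xi$. Each state is marked independently with probability $p$. Marked states receive independent actions drawn from $\xi$, and the others keep the action of $\pi$.
- **Crossover** of $\pi$ with $\psi$. Marked states take the action of $\psi$, and the others that of $\pi$. In a *uniform* crossover with rate $p$, states are marked as above. In a *one- or two-point* crossover, the marked states form a chosen interval of $X$.
- **Switching** over any nonempty set of earlier policies.

The operation, its parents and its parameters may depend on the whole history and on the MDP itself. A mutation with rate one produces a fresh random or constant policy. The class therefore contains HBPI, EPI and their versions with several queens, under any selection rule and parameter schedule, provided their "arbitrary" starting policies are produced by these operations. The parallel rollout variant in [2] is not in the class.

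Define $N(k,\gamma,\epsilon)$ as the least $m$ with the following property. For every MDP as above, some breeding algorithm makes at most $m$ steps and outputs one of its policies $\pi$ with $\max_xE\,R^\pi(x)\le\epsilon$.

### 2.3. LOWER BOUND ANALYSIS

Both of our hard examples use the same component. Let $\epsilon\le10^{-4}$ and put

$$
\theta=20\epsilon,\qquad \rho_0=16\theta/H\le1/24 .
$$

There are two absorbing states $z_0$ and $z_1$. The cost is one at $z_1$ and zero everywhere else, so their values are $0$ and $1$. There is also a set $Y$ of states, called the *reservoir*. At $y\in Y$, action $0$ moves to a uniformly random state of $Y$. Every other action moves to $z_1$ with probability $\gamma$, and otherwise to a uniformly random state of $Y$.

Let $\rho(\pi)$ be the fraction of $Y$ on which $\pi$ is nonzero, and let $L(\pi)$ be the average of $V^\pi$ over $Y$.

**LEMMA 2.1.** *The average $L(\pi)$ is a strictly increasing function of $\rho(\pi)$, and $\rho(\pi)>\rho_0$ implies $L(\pi)>2\theta$. Moreover, if $y\in Y$ and $\pi(y)=0\ne\phi(y)$, then $V^\pi(y)<V^\phi(y)$.*

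*Proof.* For $y\in Y$,

$$
V^\pi(y)=\begin{cases}\gamma L(\pi),&\pi(y)=0,\\ \gamma^2+\gamma(1-\gamma)L(\pi),&\pi(y)\ne0.\end{cases} \tag{4}
$$

Averaging gives $L=\gamma^2\rho/(1-\gamma+\gamma^2\rho)$. This is strictly increasing in $\rho$ and less than $\gamma$, so the last assertion follows from (4). If $L\le2\theta$, then $\gamma^2\rho(1-2\theta)\le2\theta/H$, which gives $\rho\le\rho_0$. $\square$

We also use the Vapnik–Chervonenkis inequality in the following form [8, Chapter 3]. Suppose that a family of events cuts out at most $s$ distinct subsets from any $n$ points. Then, for $n$ independent and identically distributed samples,

$$
E\sup_F\big|\text{empirical frequency of }F-\Pr(F)\big|\le2\sqrt{2\ln(2s)/n}. \tag{5}
$$

**THEOREM 2.1.** *Let $k\ge2$, $\gamma\ge1/2$, $\epsilon\le10^{-4}$ and $m\le10^{-5}kH^2/\epsilon$. There are an MDP, with a number of states polynomial in $k$, $H$ and $1/\epsilon$, and a distribution $\delta$ such that every breeding algorithm satisfies*

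$$
\Pr\big\{J_\delta^{\phi_t}-J_\delta^*>2\epsilon\ \text{ for all }t\le m\big\}\ge9/10 .
$$

*Consequently, $N(k,\gamma,\epsilon)>10^{-5}kH^2/\epsilon$.*

*Proof.* **The MDP.** Put $h=\lfloor H\rfloor\ge2$ and choose $2\theta\ge\theta_1>\dots>\theta_h\ge\theta$. Take a reservoir of $n$ states, and add $n$ disjoint chains, each with states $x_1,\dots,x_h$. Every chain state $x$ has a *key* action $\kappa(x)\in\{1,\dots,k-1\}$.

The key moves from $x_i$ to $x_{i-1}$ if $i>1$, and from $x_1$ to a uniformly random state of $Y$. Any other action at $x_i$ moves to $z_1$ with probability $\gamma^{i-1}\theta_i$, and otherwise to $z_0$. Hence

$$
V^\pi(x_i)=\gamma^i\theta_j,
$$

where $j\le i$ is the largest index at which $\pi$ does not use the key. If there is no such index, $V^\pi(x_i)=\gamma^iL(\pi)$. Let $\delta$ be uniform on the $n$ states $x_h$. Using all keys, and action $0$ on $Y$, shows that $J^*_\delta=0$.

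Say that $\pi$ *opens* $x_i$ if it uses the keys at $x_1,\dots,x_i$ and $\rho(\pi)\le\rho_0$. Lemma 2.1 gives two facts.

(a) A policy that uses the key at $x_i$ without opening $x_i$ is strictly worse there than every policy that does not use the key.

(b) A policy that does not open $x_h$ has value at least $\gamma^h\theta\ge\theta/4$ there.

**Seeds and programs.** Give each nonabsorbing state an independent *seed*. It consists of a uniform $\kappa(x)\in\{1,\dots,k-1\}$, unused on $Y$, and independent uniform variables $U_0(x)$ and $U_t(x),U'_t(x)$, $1\le t\le m$, in $[0,1)$. Order these states by $U_0$.

At step $t$, an operation with rate $p$ marks $x$ when $U_t(x)<p$. A mutation draws its action by comparing $U'_t(x)$ with the cumulative probabilities of $\xi$. An interval is specified by two thresholds for $U_0$. Each instruction is thus described by its type, its parents and at most $k$ real thresholds. Call a list of $m$ instructions a *program*.

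**A fixed program.** Fix a program $\omega$. For $S\subseteq\{1,\dots,k-1\}$, define bits $I^S_t(x)$, starting from $I_0^S(x)=0$, as follows.

- If step $t$ is a mutation that marks $x$, the bit records whether the drawn action is in $S$.
- In any other mutation or crossover, the bit is copied from the parent that supplies the action at $x$.
- In a switching, the bit is the product of the parents' bits.

These bits depend only on $\omega$ and the seed of $x$. By induction, $I_t^S(x)=1\{\phi_t(x)\in S\}$ provided that, in every switching up to step $t$, parents using an action of $S$ at $x$ are strictly worse at $x$ than the other parents.

Write $B_t(x)=I_t^{\{1,\dots,k-1\}}(x)$, $K_t(x)=I_t^{\{\kappa(x)\}}(x)$ and $\beta_t(\omega)=\Pr\{B_t(x)=1\}$. Another induction gives $\sum_{a\ne0}I_t^{\{a\}}\le B_t$; for a switching, use $\sum_a\prod_sI_s^{\{a\}}\le\prod_s\sum_aI_s^{\{a\}}$. Since the key is independent of the rest of the seed,

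$$
\Pr\{K_t(x)=1\}\le\beta_t(\omega)/(k-1). \tag{6}
$$

For $T\subseteq\{1,\dots,m\}$, let $F(\omega,T)$ be the following event for one chain: there are $t_1\le\dots\le t_h$ in $T$ with $K_{t_i}(x_i)=1$ for all $i$. Put $T(\omega)=\{t\ge1:\beta_t(\omega)\le2\rho_0\}$. Our assumption on $m$ implies $m\le(k-1)h/(24\rho_0)$. By (6) and the independence of the seeds,

$$
\Pr F(\omega,T(\omega))\le\binom{m+h}{h}\Big(\frac{2\rho_0}{k-1}\Big)^h\le\Big(\frac{2e\rho_0(m+h)}{(k-1)h}\Big)^h\le\Big(\frac e6\Big)^h\le\frac14 . \tag{7}
$$

**All programs at once.** Consider the family of events $\{B_t=1\}$ for a reservoir state, over all $\omega$ and $t$. Consider also the family $F(\omega,T)$ for a chain, over all $\omega$ and $T$. On $n$ samples, a threshold has at most $nh+1$ distinct effects. Each family therefore cuts out at most

$$
s=2^m\big(4^{m+1}(nh+1)^k\big)^m
$$

subsets. Some $n$ polynomial in $k$, $H$ and $1/\epsilon$ makes the right side of (5) at most $\rho_0/20$. By Markov's inequality, with probability at least $9/10$ all empirical frequencies in both families are within $\rho_0$ of their probabilities. Call this event $\mathcal G$.

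By averaging, we can fix the keys and the variables $U_0$ so that $\mathcal G$ still has probability at least $9/10$. This fixes the MDP. The numbers $\beta_t(\omega)$ keep their earlier meaning.

**An adaptive run.** Suppose that $\mathcal G$ holds, and let $\omega$ be the program that the algorithm actually executes. By Lemma 2.1, $B_t(y)=1\{\phi_t(y)\ne0\}$ on $Y$. Hence, for $t\ge1$, $\rho(\phi_t)\le\rho_0$ implies $t\in T(\omega)$.

Suppose that the state $x_h$ of some chain is opened by step $m$. Let $t_i$ be the first step at which $x_i$ is opened. Then $1\le t_1\le\dots\le t_h$, and all these steps lie in $T(\omega)$. No policy created before step $t_i$ opens $x_i$, so (a) gives

$$
K_{t_i}(x_i)=1\{\phi_{t_i}(x_i)=\kappa(x_i)\}=1 .
$$

The chain therefore satisfies $F(\omega,T(\omega))$. By (7) and $\mathcal G$, at most a fraction $1/4+\rho_0\le1/2$ of the chains do so. By (b), every $\phi_t$ has $J_\delta^{\phi_t}\ge\theta/8>2\epsilon$. $\square$

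### 2.4. ALGORITHMS BASED ON COMPARISONS

Theorem 2.1 restricts how policies are made but allows complete information. We now do the reverse. A *comparison algorithm* knows only $X$, $A$, $\gamma$ and $\delta$. It queries arbitrary policies $\phi_1,\phi_2,\dots:X\to A$. After query $t$ it is told $J_\delta^{\phi_t}$ and the sign of $V^{\phi_t}(x)-V^{\phi_s}(x)$ for all $x$ and $s<t$. It may output any policy. This is all the information that HBPI uses. The proof below counts possible transcripts, as is usual for ranking-based search [10].

**THEOREM 2.2.** *Let $k\ge2$, $\gamma\ge1/2$ and $\epsilon\le10^{-4}$. For every randomized comparison algorithm with $m\le10^{-5}H/\epsilon$ queries, there is an MDP, with $\delta$ uniform, on which the output $\pi$ satisfies $EJ^\pi_\delta-J^*_\delta>\epsilon$.*

*Proof.* Take $n$ states besides $z_0$ and $z_1$, with $n$ even, and let the reservoir $Y$ be a uniformly random half of them. At a state $x$ in the other half, nonzero actions move uniformly into $Y$. Action $0$ moves to $z_1$ with probability $\theta$, uniformly into $Y$ with probability $\theta$, and otherwise to $z_0$. Thus

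$$
V^\pi(x)=\begin{cases}\gamma\theta(1+L(\pi)),&\pi(x)=0,\\ \gamma L(\pi),&\pi(x)\ne0.\end{cases} \tag{8}
$$

The optimal value is zero at all $n$ states. Call a nonzero action *wrong* on $Y$, and action $0$ wrong on the other half. A wrong action causes error at least $\theta/2$ at its state. By averaging, it suffices to treat deterministic algorithms.

Let $S_t$ be the set of nonabsorbing states at which $\phi_t$ is nonzero, and put $j_t=|S_t\cap Y|$. Call $t$ *light* if $j_t\le\rho_0n/2$. Let $U$ be the union of $S_t\cap Y$ over all light $t$. Then $|U|\le m\rho_0n/2\le n/200$.

We claim that $U$ and $j_1,\dots,j_m$ determine the answers to the successive queries. The number $J_\delta^{\phi_t}$ depends only on $|S_t|$ and $j_t$. For a comparison of queries $s$ and $t$ at a nonabsorbing state $x$, there are three cases, up to exchanging $s$ and $t$.

- If $x$ is in both or neither of $S_s$ and $S_t$, the sign is that of $j_t-j_s$, by (4) and (8).
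- If $x\in S_t\setminus S_s$ and $t$ is not light, then $\phi_t$ is strictly worse at $x$, by Lemma 2.1 and (8).
- If $x\in S_t\setminus S_s$ and $t$ is light, then $x\in Y$ exactly when $x\in U$, so both values are determined.

The algorithm therefore has at most $(n+1)^m(200e)^{n/200}\le(n+1)^me^{n/25}$ possible outputs. By Hoeffding's inequality, a fixed output has fewer than $n/4$ wrong actions for at most $2^ne^{-n/8}$ sets $Y$. There are at least $2^n/(n+1)$ choices of $Y$.

So the probability of fewer than $n/4$ wrong actions is at most $(n+1)^{m+1}e^{n/25-n/8}$. For large $n$ this is below $1/2$, and the expected error is at least $\theta n/(16(n+2))>\epsilon$. $\square$

## 3. Colonies That Approach the Limit

From now on all mutations use the uniform action distribution.

### 3.1. HONEY-BEES POLICY ITERATION

We first bound the damage that a policy suffers at one state from changes at the others. For $f:X\to[0,\infty)$, define

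$$
Gf(x)=\max_\phi\sum_{t\ge0}\gamma^t(P_\phi^tf)(x),
$$

where the maximum is over all policies. Note that $G1=H$.

**LEMMA 3.1.** *Let $\phi$ be obtained from $\pi$ by a mutation or a uniform crossover with rate $p$. Suppose that $R^\phi\le W$ for every possible outcome, and that $Q^\pi(x,a)\le V^\pi(x)$. Then there is a random variable $Z\ge0$, depending only on the marks at states other than $x$, such that $EZ\le p\,GW(x)$ and*

$$
V^\phi(x)\le Q^\pi(x,a)+Z\quad\text{whenever }\phi(x)=a .
$$

*In particular, $W=1$ gives $EZ\le pH$.*

*Proof.* Let $\pi'$ be $\pi$ with the action at $x$ replaced by $a$. The policy improvement property [15] gives $V^{\pi'}\le V^\pi$. Hence $V^{\pi'}(x)=Q^{\pi'}(x,a)\le Q^\pi(x,a)$.

Let $D$ be the set of marked states other than $x$, and put $Z=\sum_t\gamma^tP_{\pi'}^t(1_DW)(x)$. Then $EZ\le p\,GW(x)$. If $\phi(x)=a$, then $\phi$ and $\pi'$ agree outside $D$. So $u=(V^\phi-V^{\pi'})^+$ satisfies $u\le\gamma P_{\pi'}u$ outside $D$, and $u\le W$ on $D$. Iterating $u\le\gamma P_{\pi'}u+1_DW$ gives $u(x)\le Z$. $\square$

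Recall one iteration of HBPI [2, Figure 2]. The queen $\pi_t$ is switched with drones to give broods. Each brood is mutated, "locally" with probability $\lambda=1-P_m>0$ and "globally" otherwise. Two more switchings give a queen $\pi_{t+1}$ that, by (3), is at least as good at every state as $\pi_t$ and as each mutated brood. We let the local mutation probability $P_l$ take the value $p_t$ in iteration $t$.

The next proof balances a first-order gain against a second-order loss, as in conservative policy iteration [13].

**THEOREM 3.1.** *Let $\tau=2kH/\lambda$ and $p_t=\tau/(t+2\tau)$. With uniform action selection, and for any initial queen, drones and other parameters, HBPI satisfies*

$$
\max_xE\,R^{\pi_t}(x)\le\frac{4kH^3}{\lambda\,(t+2\tau)} .
$$

*Proof.* Fix $x$ and condition on everything up to the creation of the first brood $\sigma$, before its mutation. By (3), $V^\sigma\le V^{\pi_t}$. Let $a$ minimize $Q^\sigma(x,\cdot)$. Then $Q^\sigma(x,a)\le V^\sigma(x)$ and $Q^\sigma(x,a)\le Q^{\pi_t}(x,\pi^*(x))$.

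With probability $q_t=\lambda p_t/k$, the mutation of $\sigma$ is local, marks $x$, and draws $a$ there. On this event, Lemma 3.1 and (2) give

$$
R^{\pi_{t+1}}(x)\le\gamma(P_{\pi^*}R^{\pi_t})(x)+Z,
$$

where $Z$ has conditional mean at most $p_tH$. In every case $R^{\pi_{t+1}}(x)\le R^{\pi_t}(x)$. Thus $u_t=\max_xE\,R^{\pi_t}(x)$ satisfies, with $s=t+2\tau$ and $\Gamma=2\tau H^2$,

$$
u_{t+1}\le\Big(1-\frac{q_t}H\Big)u_t+q_tp_tH=\Big(1-\frac2s\Big)u_t+\frac{\Gamma}{s^2}.
$$

We have $u_0\le1\le\Gamma/(2\tau)$. If $u_t\le\Gamma/s$, then $u_{t+1}\le\Gamma(s-1)/s^2\le\Gamma/(s+1)$. $\square$

With $\lambda$ and the numbers of drones and broods held constant, this gives the first upper bound in (1). By Theorem 2.1, HBPI with this schedule has optimal order among breeding algorithms when $\gamma$ is fixed. By Theorem 2.2, it has optimal order among comparison algorithms when $k$ is also fixed.

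**REMARK 1.** The order $1/\epsilon$ is not caused by avoiding minimization over $A$. Suppose that, in the spirit of [11], each state draws one uniform action and keeps it if it lowers $Q^{\pi_t}(x,\cdot)$. The recursion above then holds with $q_t=1/k$ and $Z=0$, so $O(kH\ln(1/\epsilon))$ iterations suffice. In terms of $\epsilon$, one-step lookahead is exponentially faster than every breeding algorithm.

### 3.2. A PERSISTENT SPERMATHECA: ALGORITHM DESCRIPTION

The queen of HBPI may find an optimal action at some state, replace it by one that is temporarily better, and then have to find it again. The algorithm in Figure 1 avoids this repeated search. Each flight produces one drone, which stays in the spermatheca permanently. All drones are already good policies, so their actions do little damage. They can therefore be returned to the queen by the uniform crossover of MBO, at a rate that does not depend on $\epsilon$.

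Retaining candidates once they have been found is reminiscent of Clarkson's algorithm for linear programming [7]. Mutating at several scales is a known device in evolutionary computation [9].

For $0<\epsilon\le1$, the parameters are

$$
r=3H\ln k,\qquad M=\lceil16Hr\rceil,\qquad \Lambda=\lceil\log_2M\rceil,
$$

$$
b=\Big\lceil\frac{128kH^2}{M\epsilon}\Big\rceil,\qquad \mu=\frac1{72H^3r},\qquad \eta_\ell=\min\Big\{1,\frac{2^\ell\epsilon}{16H^2}\Big\}\quad(0\le\ell\le\Lambda).
$$

> **HBPI with a Persistent Spermatheca**
>
> - **Initialization:** Start with any policy $\pi$. Let $i_0\ge0$ be the least integer with $2^{-i_0}\le r\epsilon$.
>   - For $i=1,\dots,i_0$, put $p=2^{-i}/(4H^2)$ and repeat $\lceil3rk/p\rceil$ times: mutate $\pi$ with rate $p$ to get $\phi$, and set $\pi\leftarrow\mathrm{sw}\{\pi,\phi\}$.
>   - Set $\pi_0=\pi$.
> - **For** $j=0,\dots,M-1$**:**
>   - **Drone Generation:** Make $b$ independent mutants of $\pi_j$ at each rate $\eta_0,\dots,\eta_\Lambda$. Switch over $\pi_j$ and these mutants to get $\psi_j$, and store it.
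>   - **Broods Generation:** For each $i<j$, make $\lceil2/\mu\rceil$ independent uniform crossovers of $\pi_j$ with $\psi_i$ at rate $\mu$.
>   - **New Queen Generation:** Switch over $\psi_j$ and the broods to get $\pi_{j+1}$.
> - **Output** $\pi_M$.

*Figure 1.* A colony that keeps its drones.

### 3.3. CONVERGENCE ANALYSIS

The damage done by a crossover is accumulated along trajectories of a random queen, and these trajectories are correlated with the errors of $\pi_0$. We handle this by controlling a high moment. For a random function $f$ on $X$, let

$$
\|f\|_r=\max_x\big(E|f(x)|^r\big)^{1/r},
$$

and write $R_0=R^{\pi_0}$.

**LEMMA 3.2.**

(i) *Every random $f\ge0$ satisfies $\|Gf\|_r\le3H\|f\|_r$.*

(ii) *Suppose that at each state $y$, the policy $\phi$ agrees with some policy $\sigma_y$ satisfying $V^{\sigma_y}\le V^{\pi_0}$. Then $R^\phi\le GR_0$.*

(iii) *The Initialization step uses $O(kH^2/\epsilon)$ operations and gives $\|R_0\|_r\le r\epsilon$.*

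*Proof.* (i) Let $\bar P$ be the transition matrix obtained by choosing actions uniformly. Every policy satisfies $P_\phi\le k\bar P$ entrywise. By Jensen's inequality,

$$
(P_\phi^tf)^r\le P_\phi^t(f^r)\le k^t\bar P^t(f^r).
$$

Since $\bar P$ is not random, $\|\max_\phi P_\phi^tf\|_r\le k^{t/r}\|f\|_r$. Now $\gamma k^{1/r}\le e^{-1/(2H)}$ and $\sum_te^{-t/(2H)}\le3H$, so Minkowski's inequality proves (i).

(ii) Put $\alpha(y)=Q^{\pi^*}(y,\phi(y))-V^*(y)$. Then $\alpha(y)\le V^{\sigma_y}(y)-V^*(y)\le R_0(y)$. Iterating $R^\phi=\alpha+\gamma P_\phi R^\phi$ proves (ii).

(iii) Consider one repetition in stage $i$, taking $\pi$ to $\pi'$. Apply Lemma 3.1 to a minimizer of $Q^\pi(x,\cdot)$, and use Markov's inequality and (2). With conditional probability at least $p/(2k)$,

$$
R^{\pi'}(x)\le\gamma(P_{\pi^*}R^\pi)(x)+2pH .
$$

Also $R^{\pi'}\le R^\pi$ always. Hence $\nu=\|R^\pi\|_r$ and $\nu'=\|R^{\pi'}\|_r$ satisfy $\nu'\le\nu$ and

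$$
(\nu')^r\le\Big(1-\frac p{2k}\Big)\nu^r+\frac p{2k}(\gamma\nu+2pH)^r .
$$

While $\nu\ge2^{-i}$, we have $\gamma\nu+2pH\le(1-\frac1{2H})\nu$. Since $r\ge2H$, it follows that $(\nu')^r\le(1-\frac p{4k})\nu^r$. So the stage either brings $\nu$ below $2^{-i}$ or multiplies it by at most $e^{-3/4}<1/2$. By induction, $\nu\le2^{-i}$ after stage $i$.

If $i_0\ge1$, then $2^{i_0}<2/(r\epsilon)$, and the total number of operations is $O(rkH^22^{i_0})=O(kH^2/\epsilon)$. $\square$

**THEOREM 3.2.** *Let $k\ge2$, $\gamma\ge1/2$ and $0<\epsilon\le1$. On every MDP of Section 2.1, the algorithm in Figure 1 satisfies $\max_xE\,R^{\pi_M}(x)\le\epsilon$. Its number of operations is*

$$
O\Big(\frac{kH^2\ln(H\ln k)}\epsilon+H^8\ln^3k\Big).
$$

*Proof.* The main loop makes $M(\Lambda+1)b$ mutations, at most $M^2\lceil2/\mu\rceil$ crossovers and $2M$ switchings. With Lemma 3.2(iii), this gives the stated count.

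By (3), $V^{\pi_{j+1}}\le V^{\psi_j}\le V^{\pi_j}$. Fix a state $y$, write $a=\pi^*(y)$, and define

$$
g_j(y)=V^{\pi_j}(y)-Q^{\pi_j}(y,a),\qquad d_j=V^{\pi_j}(y)-V^{\pi_{j+1}}(y)\ge0 .
$$

Let $\mathcal S_j$ be the event that $\psi_j$ is the first drone with action $a$ at $y$. Write $E_j$ and $\Pr_j$ for conditioning on everything before iteration $j$. We claim that

$$
g_j(y)\le4E_jd_j+\frac{32kH}{b}\Pr\nolimits_j(\mathcal S_j)+\frac\epsilon{4H}+2\mu\,G(GR_0)(y). \tag{9}
$$

Put $g=g_j(y)$. We may assume that $g\ge\epsilon/(4H)$.

*Case 1: an earlier drone has action $a$ at $y$.* By Lemma 3.2(ii), Lemma 3.1 applies to the crossovers with this drone, with $W=GR_0$. Each of them, independently and with probability at least $\mu/2$, marks $y$ and has $Z\le2\mu\,GW(y)$. So with probability at least $1-e^{-1}>1/2$, we have $d_j\ge g-2\mu\,GW(y)$. This proves (9) in this case.

*Case 2: no earlier drone has action $a$ at $y$.* Call a mutant $\phi$ of this iteration *successful* if $V^\phi(y)\le V^{\pi_j}(y)-g/2$. If some mutant is successful with probability at least $1/2$, then $E_jd_j\ge g/4$ and (9) holds. Assume that this probability is less than $1/2$.

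Let $\ell$ be the largest index with $4H\eta_\ell\le g$. It exists because $4H\eta_0=\epsilon/(4H)$. By Lemma 3.1 and Markov's inequality, each mutant of rate $\eta_\ell$ is successful and has action $a$ at $y$ with probability at least $\eta_\ell/(2k)$. The mutants are independent, so

$$
\frac12>\Pr\nolimits_j\{\text{exactly one mutant is successful, and it has }a\text{ at }y\}\ge\frac{b\eta_\ell}{4k}.
$$

On this event the successful mutant is the unique best parent of $\psi_j$ at $y$, so $\mathcal S_j$ occurs.

Since $\eta_\ell\le g/(4H)<1$, the equality $\ell=\Lambda$ would give $b\eta_\ell\ge8k$, contradicting the display. Hence $\ell<\Lambda$ and $g<4H\eta_{\ell+1}\le8H\eta_\ell$. It follows that $\Pr_j(\mathcal S_j)\ge bg/(32kH)$, which completes the proof of (9).

We now average (9) over $j$. The events $\mathcal S_j$ are disjoint, and $\sum_jd_j\le R_0(y)$. Lemma 3.2 gives $ER_0(y)\le r\epsilon$ and $E\,G(GR_0)(y)\le9H^2r\epsilon$. Therefore

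$$
\frac1M\sum_{j<M}Eg_j(y)\le\frac{4r\epsilon}M+\frac{32kH}{bM}+\frac\epsilon{4H}+18\mu H^2r\epsilon\le\frac\epsilon H ,
$$

because each of the four terms is at most $\epsilon/(4H)$. This holds for every $y$.

By (2), $g_j=R^{\pi_j}-\gamma P_{\pi^*}R^{\pi_j}$. Since the errors of the queens do not increase,

$$
ER^{\pi_M}\le\frac1M\sum_{j<M}ER^{\pi_j}=\sum_{t\ge0}\gamma^tP_{\pi^*}^t\Big(\frac1M\sum_{j<M}Eg_j\Big)\le\epsilon .\qquad\square
$$

**REMARK 2.** A guarantee for all states simultaneously follows by switching over the outputs of $\lceil\log_2(|X|/\zeta)\rceil$ independent runs. By Markov's inequality and (3), the result has $\max_xR^\pi(x)\le2\epsilon$ with probability at least $1-\zeta$.

## 4. Conclusion

Theorems 2.1, 3.1 and 3.2 together prove (1). For a fixed discount factor $\gamma\ge1/2$, a single queen with a decreasing mutation probability is within a constant factor of the best colony, in the worst case over state spaces. When the horizon also varies and $\epsilon\le\min\{10^{-4},k/(H^6\ln^3k)\}$, a queen who keeps her drones is within a factor $O(\ln(H\ln k))$ of the best. These bounds count policies created. The cost of evaluating each policy still grows with $|X|$.

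Some gaps remain. We do not know whether the logarithmic factor or the additive term in Theorem 3.2 is necessary, nor whether HBPI itself needs the third power of $H$. For comparison algorithms, we have determined the order in $\epsilon$ but not in $k$ or $H$.
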